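# On the Price of an Unknown Analytic Link in Low-Noise Recovery with Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a direction in the range of a ReLU generative model, with $k$ inputs, $n$ layers and width $d$, from measurements passed through an unknown link. Wei, Yang and Wang showed that $O(kn\log d)$ measurements suffice for constant accuracy. We determine how far this can be reduced when the noise level $\sigma$ is small and the link is nondegenerate and analytic in a strip, with a growth bound. The design is only required to have an integrable score function and a logarithmic moment.

Write $D=(k-1)n\log(d/k)$. For $d\ge(kn)^2$, the worst-case sample complexity is of order $k+\sqrt D+D/\log(1/\sigma)$. For deep and wide networks and spherically symmetric designs we also find the exact constant. Without noise the threshold is $\sqrt{2D/I}$, where $I$ is the Green energy of a one-dimensional marginal of the design. The lower bound holds even for increasing links that are arbitrarily close to linear. In the same regime, for noiseless Gaussian measurements and a strip of half-width $h$, recovering all signals with one measurement matrix has the much larger threshold $\pi^2D/(2h^2\log^2D)$. Our estimators use exhaustive search.

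## 1. Introduction

Consider the single index model
$$y_i=f(\langle x_i,v^*\rangle)+\xi_i,\qquad i=1,\dots,m,\tag{1}$$
where the link $f$ is unknown and $v^*=G(\theta^*)/\|G(\theta^*)\|_2$ for a known ReLU network $G:\mathbb R^k\to\mathbb R^d$ with $n$ layers. Wei et al. (2019) proved that $O(kn\log d)$ samples give constant accuracy. They assume a subgaussian score function, more than four moments of $y$, and a nonzero Stein coefficient of order one or two. The quantity $kn\log d$ is a bound on the logarithm of the number of linear pieces of $G$.

If the link is known and there is no noise, the number of pieces is irrelevant and $k+1$ measurements suffice (Remark 6.1). The cost of the pieces could therefore come from the noise or from not knowing the link. We separate these two causes for analytic links, and obtain three conclusions under the conditions of Section 4.

1. **The dependence on depth survives without noise.** An unknown link forces $\Omega(\sqrt{kn\log d})$ measurements, even if it is known to be a small analytic perturbation of a linear function.
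2. **The square root is attained, with an exact constant.** For spherically symmetric designs, one quantity, which we call the truncated energy, gives the sharp threshold at every vanishing noise level.
3. **Uniform recovery loses almost all of this gain.** If one Gaussian matrix must work for every signal, the order $kn\log d$ improves only by a squared logarithm. We find this constant as well.

### 1.1. Related works

Bora et al. (2017) introduced compressed sensing with generative models. After Wei et al. (2019), unknown links were studied by Liu & Scarlett (2020b) and Liu & Liu (2022), and heavy-tailed linear measurements by Jalal et al. (2020). These sample bounds are linear in the entropy of the prior.

The closest lower bounds are those of Liu & Scarlett (2020a) and Qiu et al. (2020), which rely on noise, and of Kamath et al. (2020), which relies on signals outside the range of $G$. They do not apply to exact measurements of a signal in the range. In the settings of Genzel & Stollenwerk (2023) and Chen et al. (2023), uniform recovery has essentially the same dependence on the prior as non-uniform recovery. Here the gap is nearly quadratic.

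Ridge functions with unknown profiles have been recovered from chosen query points (Cohen et al., 2012), including analytic profiles (Zaitseva et al., 2022). Our upper bounds estimate the probability that random points in the plane lie near a regular curve, a type of question studied by Arias-Castro et al. (2005).

Several of our tools are classical. The connection between analytic classes, Blaschke products and Green potentials is developed by Fisher & Micchelli (1980). The Gaussian process with hyperbolic secant covariance appears in Dembo et al. (2002). Log-determinants are a standard measure of information for Gaussian processes (Seeger et al., 2008). The truncated energy is a discrete relative of the constrained energy problem of Rakhmanov (1996). Our network uses digit extraction (Bartlett et al., 1998) to produce group-sparse vectors, the hard signals of Liu & Scarlett (2020a). The column selection in Section 7.4 is borrowed from sparse regression codes (Venkataramanan et al., 2014).

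### 1.2. Notations

The matrix $X$ has rows $x_1,\dots,x_m$. For unit vectors, the loss is
$$\Delta(v,v')=\sqrt{1-\langle v,v'\rangle^2}=\|vv^T-v'v'^T\|_{\rm op},$$
which satisfies the triangle inequality. We write $t_S$ for the restriction of a vector $t$ to an index set $S$, and set $\log(1/0)=\infty$.

## 2. The model and the truncated energy

The signal $v^*$ lies in a known set $T\subseteq\mathcal S^{d-1}$. We say that $T$ has *complexity* $(k,H)$ if it is contained in a union of at most $e^H$ subspaces of dimension at most $k$.

**Assumption 2.1.** The pairs $(x_i,\xi_i)$ are i.i.d. and $\mathbb E|\xi|\le\sigma$. The vector $x$ has a $C^1$ density $p$ with score function $S_p=-\nabla p/p$. For every unit vector $u$,
$$\mathbb E|\langle S_p(x),u\rangle|\le B,\qquad \mathbb E\log(1+|\langle x,u\rangle|)\le B.$$

The noise may depend on $x$. The standard Gaussian and the multivariate Cauchy designs satisfy the assumption with $B$ independent of $d$.

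**Assumption 2.2.** The link belongs to the class $\mathcal F$ of functions that are analytic in $\Omega_h=\{|\mathrm{Im}\,z|<h\}$, real on $\mathbb R$, and satisfy
$$|f(z)|+|f'(z)|\le Me^{(\mathrm{Re}\,z)^2}\ \text{ on }\Omega_h,\qquad \max_{[-1,1]}|f'|\ge1.$$

For suitable $h$ and $M$, the class contains a multiple of any given nonconstant polynomial, and of the logistic, softplus and sine links. Throughout, $M$ is at least a sufficiently large constant $M_0(h)$. This ensures that the links built in our lower bounds lie in $\mathcal F$.

Let $a=\pi/(4h)$. The Green function of $\Omega_h$ between two real points at distance $|u|$ is
$$g(u)=\log\coth(a|u|).$$
For $t\in\mathbb R^q$ and $\ell\in(0,\infty]$, define the energy and the *truncated energy* by
$$\mathcal E(t)=\sum_{i<j}g(t_i-t_j),\qquad \Phi_\ell(t)=\min_{S\subseteq[q]}\big\{\mathcal E(t_S)+\ell\,(q-|S|)\big\},$$
with $\Phi_\infty=\mathcal E$. Thus any point may be discarded at price $\ell$. Put
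$$\Lambda_v(m,\sigma)=\mathbb E\,\Phi_{\log(1/\sigma)}(Xv),\qquad I(v)=\mathbb E\,g(\langle x_1-x_2,v\rangle).$$
In particular,
$$\Lambda_v(m,0)=\binom m2I(v).\tag{2}$$

These definitions come from a volume computation. As $f$ ranges over $\mathcal F$, the vectors $(f(t_i))_{i\le m}$, thickened by $\sigma$, fill a set of volume about $\exp(-\Phi_{\log(1/\sigma)}(t))$. So $\Lambda_v$ measures the information that the responses carry about the direction.

## 3. Main results for general priors

### 3.1. The maximum energy estimator

Set
$$A=\pi hB,\qquad \ell=\min\{\log(1/\sigma),Am\},\qquad\delta=e^{-\ell}.\tag{3}$$
For a small constant $\gamma>0$, set
$$R=e^{B/\gamma}-1,\qquad\tau=\delta\big(1/\gamma+MRe^{4R^2}\big).\tag{4}$$
By Markov's inequality, $\Pr(|\langle x,u\rangle|>R)\le\gamma$ for every unit vector $u$.

Let $\mathcal N$ be a maximal $\delta$-separated subset of $T$ in the Euclidean norm. Call $v\in\mathcal N$ *feasible* if there is $\tilde f\in\mathcal F$ such that at least $(1-5\gamma)m$ indices satisfy
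$$|\langle x_i,v\rangle|\le2R,\qquad|y_i-\tilde f(\langle x_i,v\rangle)|\le\tau.\tag{5}$$
The estimator is
$$\hat v\in\arg\max\{\Phi_\ell(Xv):v\text{ feasible}\},\tag{6}$$
with an arbitrary output if nothing is feasible. It uses the design distribution only through $B$.

**Theorem 3.1.** Let $\eta\in(0,1)$. There are $\gamma,C>0$, depending only on $(h,M,B,\eta)$, for which the following holds. Suppose that Assumptions 2.1 and 2.2 hold, that $T$ has complexity $(k,H)$, and that $0\le\sigma\le1/C$ and $m\ge Ck$. If
$$\Lambda_{v^*}(m,\sigma)\ge(1+\eta)H,$$
then with probability at least $1-3e^{-m/C}$,
$$\Delta(\hat v,v^*)\le\max\{\sigma^\gamma,e^{-m/C}\}.$$

### 3.2. The lower bound

**Theorem 3.2.** Let $\eta\in(0,1)$. There is $C=C(h,B,\eta)$ for which the following holds. Let the design satisfy Assumption 2.1, and let $\xi\sim N(0,\sigma^2)$ be independent of $x$, with $0\le\sigma\le1/C$. Suppose that $m\ge C$ and that $\Theta$ is a finite set of unit vectors with
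$$\max_{v\in\Theta}\Lambda_v(m,\sigma)\le(1-\eta)\log|\Theta|.$$
Then for every estimator $\hat v$ there are $v^*\in\Theta$ and $f\in\mathcal F$ such that $\Pr(\hat v=v^*)\le\eta$ and
$$\sup_{\Omega_h}\big(|f(z)-2z|+|f'(z)-2|\big)\le\eta.\tag{7}$$

The link in Theorem 3.2 does not depend on $X$. For the Gaussian design, the score is subgaussian, $y$ has all moments, and $\mathbb Ef'\ge1$. The hard instances therefore lie within the first-order setting of Wei et al. (2019).

## 4. Main results for ReLU generative models

For $2\le k\le d$ and $n\ge2$, let $\mathcal G(k,n,d)$ be the class of maps
$$G(\theta)=(W_n\cdots(W_2(W_1\theta)_+)_+\cdots)_+$$
from $\mathbb R^k$ to $\mathbb R^d$ with at most $d$ nodes per layer. Put
$$T_G=\{G(\theta)/\|G(\theta)\|_2:G(\theta)\ne0\},\qquad D=(k-1)n\log(d/k).$$

Fix a design. Let $m^*(\varepsilon,\sigma)$ be the least $m$ such that every $G\in\mathcal G(k,n,d)$ admits an estimator with $\Pr(\Delta(\hat v,v^*)\le\varepsilon)\ge2/3$ for all $v^*\in T_G$, all $f\in\mathcal F$ and all noise allowed by Assumption 2.1.

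**Theorem 4.1.** Fix $\varepsilon>0$ below a suitable absolute constant. There is $C=C(h,M,B,\varepsilon)$ such that, for every design satisfying Assumption 2.1, every $0\le\sigma\le1/C$ and every $d\ge\max\{(kn)^2,C\}$,
$$\frac1C\le\frac{m^*(\varepsilon,\sigma)}{k+\sqrt D+D/\log(1/\sigma)}\le C.$$

For exact constants we keep $h,M,B$ fixed and consider sequences of architectures with
$$n\to\infty,\qquad\log n=o(\log(d/k)),\qquad k=o(n\log(d/k)).\tag{8}$$
An example is fixed $k$ and $n=\lceil\log d\rceil$. The last condition is equivalent to $k=o(\sqrt D)$.

**Theorem 4.2.** Assume (8), and let $\sigma\to0$, with $\sigma=0$ allowed. Let the design be spherically symmetric and satisfy Assumption 2.1, so that $\Lambda=\Lambda_v$ and $I=I(v)$ do not depend on $v$. Fix $\eta\in(0,1)$.

1. If $\Lambda(m,\sigma)\ge(1+\eta)D$, then the error of (6), with a suitable constant $\gamma$, tends to zero in probability. The rate does not depend on $G$, $v^*$, $f$ or the noise.
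2. If $\Lambda(m,\sigma)\le(1-\eta)D$, then there is $G\in\mathcal G(k,n,d)$ with the following property. Under $N(0,\sigma^2)$ noise, every estimator has error at least $\sqrt\eta/4$ with probability tending to one, for some $v^*\in T_G$ and some link satisfying (7).

In particular, the threshold is
$$m\sim\sqrt{2D/I}\quad\text{if }\sigma=0,\qquad\qquad m\sim\frac{D}{\log(1/\sigma)}\quad\text{if }\log(1/\sigma)=o(\sqrt D).$$

So far the signal has been fixed before $X$ is drawn, as in Wei et al. (2019). The next result concerns all signals at once.

**Theorem 4.3.** Assume (8), $x\sim N(0,I_d)$ and $\sigma=0$. Fix $\eta\in(0,1)$, and let
$$m_{\rm u}=\frac{\pi^2D}{2h^2\log^2D}.$$

1. Suppose $m\ge(1+\eta)m_{\rm u}$ and $G\in\mathcal G(k,n,d)$. With probability tending to one, any two pairs $(v,f),(v',\tilde f)\in T_G\times\mathcal F$ that produce the same responses satisfy $\Delta(v,v')\le e^{-\sqrt D}$.
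2. Suppose $m\le(1-\eta)m_{\rm u}$. There is $G\in\mathcal G(k,n,d)$ such that every estimator has a link $f\in\mathcal F$, not depending on $X$, for which
$$\Pr\big(\exists v^*\in T_G:\Delta(\hat v,v^*)>2/5\big)\to1.$$

By part 1, returning any consistent pair recovers all signals under all links simultaneously. By part 2, the threshold is no lower if the unknown link is fixed in advance.

## 5. Proof of Theorems 3.1 and 3.2

We use five lemmas, which are proved in Section 8. The first is the only place where the score function enters.

**Lemma 5.1.** Under Assumption 2.1:

(a) For every unit vector $u$, the variable $\langle x,u\rangle$ has density at most $B/2$. The laws of $x$ and $x+wu$ are within $B|w|/2$ in total variation.

(b) Let $\Delta(v,v')>0$. Let $\mathcal A\subseteq\mathbb R^q\times\mathbb R^q$ be a Borel set whose sections $\{t:(t,t')\in\mathcal A\}$ all have volume at most $V$. If $X_q$ consists of $q$ rows of $X$, then
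$$\Pr\big((X_qv,X_qv')\in\mathcal A\big)\le\Big(\frac B{2\Delta(v,v')}\Big)^qV.$$

**Lemma 5.2.** Let $\ell$ be as in (3), with $m\ge8$ and $\ell\ge1$. There are $c_0\in(0,1)$ and $C_0$, depending only on $(h,B)$, such that the following hold for every unit vector $v$.

(a) Deleting one coordinate decreases $\Phi_\ell$ by an amount in $[0,\ell]$. The probability that $\Phi_\ell(Xv)$ deviates from its mean by $\gamma m\ell$ in a given direction is at most $e^{-2\gamma^2m}$.

(b) $c_0m\ell\le\mathbb E\Phi_\ell(Xv)\le\Lambda_v(m,\sigma)\le\mathbb E\Phi_\ell(Xv)+C_0m$.

(c) $(1-\gamma)m\ell-C(h,B,\gamma)\ell^2\le\mathbb E\Phi_\ell(Xv)\le m\ell$ for every $\gamma>0$.

**Lemma 5.3.** For $R,r>0$, let
$$N_R=\big\lceil e^{2a(R+1)}\log(4Me^{h^2+1})\big\rceil,\qquad\kappa(R,r)=\frac{\tanh(ar)^{N_R}}{4eN_R}.$$
Let $f\in\mathcal F$. Among any $N_R$ points of $[-R,R]$ at mutual distances at least $r$, one has $|f'|\ge\kappa(R,r)$. Moreover, $f$ takes each value at most $N_R$ times on $[-R,R]$.

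**Lemma 5.4.** (a) The functions $\phi_j(z)=\mathrm{sech}(az)\tanh^j(az)$, $j\ge0$, satisfy $\sum_j\phi_j(z)\phi_j(z')=\mathrm{sech}(a(z-z'))$ on $\Omega_h$. The matrix $K(t)=[\mathrm{sech}(a(t_i-t_j))]_{i,j}$ has determinant $e^{-2\mathcal E(t)}$.

(b) With the constants in (3) and (4), for every $t\in[-2R,2R]^q$ the set
$$\mathcal V(t)=\{(\tilde f(t_i))_{i\le q}+w:\ \tilde f\in\mathcal F,\ \|w\|_\infty\le2\tau\}$$
has volume at most $C^qe^{-\Phi_\ell(t)}$, where $C=C(h,M,B,\gamma)$.

The last lemma is the usual information-spectrum converse (Verdú & Han, 1994).

**Lemma 5.5.** Let $J$ be uniform on a finite set $\Theta$ and independent of $X$. Suppose that, given $(X,J)$, the vector $y$ has density $p_J(\cdot\mid X)$. For every probability density $p_0$, every $u\in\mathbb R$ and every estimator $\hat J(X,y)$,
$$\Pr(\hat J=J)\le\Pr\big(p_J(y\mid X)>e^up_0(y)\big)+e^u/|\Theta|.$$

### 5.1. Proof of Theorem 3.1

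Take $\gamma=\eta c_0/36$, and write $\Lambda=\Lambda_{v^*}(m,\sigma)$ and $t=Xv^*$. By the choice of $C$, we may assume that $\ell$ and $m/k$ exceed any constant depending on $(h,M,B,\eta)$. Fix $v_0\in\mathcal N$ with $\|v_0-v^*\|_2\le\delta$.

**Step 1: $v_0$ is feasible.** Let $r=\gamma/(BN_R)$ and $\kappa=\kappa(R,r)$. By Lemma 5.3, the set $\{s\in[-R,R]:|f'(s)|<\kappa\}$ is covered by $N_R$ intervals of length $2r$. By Lemma 5.1(a), it contains $t_i$ with probability at most $\gamma$.

Call an index $i$ *regular* if
$$|t_i|\le R,\quad|f'(t_i)|\ge\kappa,\quad|\xi_i|\le\delta/\gamma,\quad|\langle x_i,v_0-v^*\rangle|\le\delta R.$$
Since $\sigma\le\delta$, each index is regular with probability at least $1-4\gamma$. Hence at least $(1-5\gamma)m$ indices are regular, except with probability $e^{-2\gamma^2m}$. Every regular index satisfies (5) with $v=v_0$ and $\tilde f=f$.

**Step 2: $v_0$ has large energy.** Add an independent uniform variable on $[0,\sqrt\delta]$ to $\langle x,v^*\rangle$ and to $\langle x,v_0\rangle$. By Lemma 5.1(a), this changes each law by at most $B\sqrt\delta/2$ in total variation. The two smoothed laws differ by at most $\gamma+R\sqrt\delta$. So the original laws differ by at most $2\gamma$.

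Coupling the coordinates and using Lemma 5.2(a) gives $|\mathbb E\Phi_\ell(Xv_0)-\mathbb E\Phi_\ell(Xv^*)|\le2\gamma m\ell$. By Lemma 5.2(a,b), except with probability $e^{-2\gamma^2m}$,
$$\Phi_\ell(Xv_0)\ge\Lambda-C_0m-3\gamma m\ell\ge\Lambda-4\gamma m\ell.$$

**Step 3: distant candidates are excluded.** Fix $v\in\mathcal N$ with $\Delta(v,v^*)>e^{-\gamma\ell}$, and let $t'=Xv$. Suppose that the events of Steps 1 and 2 hold and $\hat v=v$. Let $U$ be the set of regular indices that satisfy (5) for $v$. Then $|U|\ge(1-10\gamma)m$. By Lemma 5.2(a) and the definitions,
$$\begin{gathered}|t_i|\le R,\quad|f'(t_i)|\ge\kappa,\quad|t'_i|\le2R\qquad(i\in U),\\ \Phi_\ell(t'_U)\ge\Lambda-14\gamma m\ell,\qquad(f(t_i))_{i\in U}\in\mathcal V(t'_U).\end{gathered}\tag{9}$$

Now fix $U$ and $t'_U$. On the region allowed by the first line of (9), the map $t_U\mapsto(f(t_i))_{i\in U}$ is at most $N_R^{|U|}$-to-one, and its Jacobian has absolute value at least $\kappa^{|U|}$. By Lemma 5.4(b), the vectors $t_U$ satisfying (9) have total volume at most $C^me^{-\Lambda+14\gamma m\ell}$.

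We apply Lemma 5.1(b), and sum over the at most $2^m$ sets $U$ and the at most $e^H(3/\delta)^k$ points of $\mathcal N$. The total probability is at most
$$\exp\big(H-\Lambda+15\gamma m\ell+k(\ell+2)+Cm\big).$$
Here $H-\Lambda\le-\eta\Lambda/2\le-18\gamma m\ell$ by Lemma 5.2(b), and $k(\ell+2)+Cm\le2\gamma m\ell$. So this probability is at most $e^{-\gamma m\ell}$.

Outside the three exceptional events, $\Delta(\hat v,v^*)\le e^{-\gamma\ell}=\max\{\sigma^\gamma,e^{-\gamma Am}\}$. ∎

### 5.2. Proof of Theorem 3.2

Let $\bar\Lambda=\max_{v\in\Theta}\Lambda_v(m,\sigma)$ and $\gamma=\eta c_0/(16+4/A)$. Take $\ell$ and $R$ as in (3) and (4). Again $m$ and $\ell$ may be assumed large.

**Step 1: a slightly wider strip.** Define $h'>h$ by $\log(h'/h)=\gamma\min\{1,g(2R)\}$. Let $\tilde g,\tilde K,\tilde\phi_j$ be the objects above with $h'$ in place of $h$. Let $\Phi$ and $\tilde\Phi$ be the truncated energies for $h$ and $h'$ at level $\log(1/\sigma)$. Concavity of $\tanh$ gives $\tilde g\le g+\log(h'/h)$. We compare the energies in two cases.

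* If $\ell=Am$, then $\tilde\Phi(t)\le\Phi(t)+\gamma m^2=\Phi(t)+\gamma m\ell/A$.
* If $\ell=\log(1/\sigma)$, remove the indices with $|t_i|>R$ from the set attaining $\Phi(t)$. For the remaining pairs, $\tilde g\le(1+\gamma)g$. Since $\Phi\le m\ell$, we get $\tilde\Phi(t)\le\Phi(t)+\gamma m\ell+\ell\,\#\{i:|t_i|>R\}$.

Let $t=Xv$ with $v\in\Theta$. By Lemma 5.2(b), the variable $\Phi(t)-\Phi_\ell(t)\ge0$ has mean at most $C_0m$. We apply Markov's inequality to it, Lemma 5.2(a) to $\Phi_\ell(t)$, and Lemma 9.1 to the number of large coordinates. This gives
$$\tilde\Phi(t)\le\bar\Lambda+(4+1/A)\gamma m\ell+8C_0m/\eta,\tag{10}$$
except with probability $\eta/8+2e^{-2\gamma^2m}$.

**Step 2: a random link.** Let $\zeta_j$ be i.i.d. standard Gaussian variables, and set
$$\psi(z)=\frac1{z^2+4h'^2}\sum_{j\ge0}\zeta_j\tilde\phi_j(z),\qquad f(z)=2z+\epsilon\,\psi(z).$$
Almost surely, $\psi$ is analytic in $\Omega_{h'}$. By Lemma 5.4(a), the series has second absolute moment $1/\cos(\pi\,\mathrm{Im}\,z/(2h'))$. Thus $\mathbb E\int_{\Omega_{(h+h')/2}}|\psi|^2<\infty$.

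By Cauchy's estimates, $\sup_{\Omega_h}(|\psi|+|\psi'|)$ is at most a constant times the square root of this integral. We can therefore choose a constant $0<\epsilon\le4h'^2$ such that (7) holds with probability at least $1-\eta/8$. Note that (7) implies $f\in\mathcal F$.

**Step 3: the likelihood ratio.** Draw $v^*$ uniformly from $\Theta$, independently of $f$ and $X$, and let $t=Xv^*$. Given $(X,v^*)$, the vector $y$ is Gaussian with mean $2t$ and covariance
$$W\tilde K(t)W+\sigma^2I_m,\qquad W=\mathrm{diag}(w_i),\quad w_i=\frac{\epsilon}{t_i^2+4h'^2}\le1.$$
Expanding in principal minors and using Lemma 5.4(a), its determinant is
$$\sum_{S\subseteq[m]}\sigma^{2(m-|S|)}\det\tilde K(t_S)\prod_{i\in S}w_i^2\ \ge\ e^{-2\tilde\Phi(t)}\prod_{i=1}^mw_i^2.$$
This is almost surely positive, also when $\sigma=0$. Let $p_0$ be the product of standard Cauchy densities. Then
$$\log\frac{p_{v^*}(y\mid X)}{p_0(y)}\le\tilde\Phi(t)+\sum_{i=1}^m\log\frac{\pi(1+y_i^2)}{w_i}.$$

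The last sum is nonnegative. Its mean is at most $Cm$, by the logarithmic moment of $t_i$ and because $\mathbb E(y_i-2t_i)^2\le2$. By Markov's inequality, (10) and $\bar\Lambda\ge c_0m\ell$, the log-ratio is at most $(1+\eta/2)\bar\Lambda$ with probability at least $1-\eta/2$.

Since $\log|\Theta|\ge(1+\eta)\bar\Lambda$, Lemma 5.5 gives
$$\Pr(\hat v=v^*)\le\eta/2+e^{-\eta\bar\Lambda/2}\le3\eta/4.$$
Conditioned on (7), this probability is at most $\eta$. Some fixed pair $(v^*,f)$ satisfying (7) therefore has success probability at most $\eta$. ∎

## 6. Some additional discussions

**Remark 6.1** (Known links). If $f\in\mathcal F$ is known and $\sigma=0$, then $k+1$ measurements determine $v^*$ up to sign almost surely, for any $H$. Indeed, the first $k$ rows of $X$ are almost surely injective on each subspace, and the level sets of $f$ are countable. This leaves countably many candidates, and one more row almost surely excludes each wrong one. So the term $\sqrt D$ is due entirely to the unknown link.

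**Remark 6.2** (Moments of the score function). Wei et al. (2019, Remark 7.2) ask whether the score must be subgaussian for ReLU models. Theorem 3.1 needs only its first moment. However, it uses a different estimator and assumes small noise and an analytic link, so it does not settle their question in general.

**Remark 6.3** (Limitations). We know of no efficient way to compute (6). By Theorem 4.1, the order $\sqrt D$ requires noise that is exponentially small in $\sqrt D$. For designs that are not spherically symmetric, $\Lambda_v$ varies with $v$, and we obtain the worst-case threshold only up to constants.

## 7. Proof of results in Section 4

### 7.1. The range of a ReLU network

**Lemma 7.1.** (a) For every $G\in\mathcal G(k,n,d)$, the set $T_G$ has complexity $(k,H)$ with $H=(k-1)n\log(4ed/k)$.

(b) Let $L=(k-1)(n-1)$ and $b=\lfloor d/(kn)\rfloor\ge2$. Split the first $Lb$ coordinates into $L$ blocks of size $b$. There is $G_0\in\mathcal G(k,n,d)$ such that $T_{G_0}$ contains every vector with one entry $L^{-1/2}$ in each block and zeros elsewhere.

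*Proof.* (a) This is the usual count of linear pieces. A family of $d$ hyperplanes through the origin cuts $\mathbb R^k$ into at most $2\sum_{i<k}\binom{d-1}i\le(4ed/k)^{k-1}$ chambers (Winder, 1966). Each layer multiplies the number of linear pieces by at most this factor.

(b) Use inputs $(1,z_1,\dots,z_{k-1})$ with integers $0\le z_i<b^{n-1}$. The constant $1$ is copied from layer to layer. Each $z_i$ is processed in its own channel, and layer $j\le n-1$ extracts its $j$-th digit in base $b$.

Let $z$ be the current remainder in a channel, and let $P=b^{n-1-j}$. For $0\le s<b$, the layer computes $(z-sP+1)_+$ and $(z-sP)_+$. Their difference is $1\{z\ge sP\}$. Hence the indicator vector of the digit and the next remainder $(z)_+-P\sum_{s\ge1}1\{z\ge sP\}$ are linear in the outputs of this layer.

The indicator vectors are nonnegative, so later layers can copy them. The last layer outputs all $L$ of them, padded with zeros. No layer needs more than $1+(k-1)nb\le d$ nodes. ∎

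By Lemma 9.3, for each $\beta\in(0,1)$ the set $T_{G_0}$ contains a subset $\Theta_\beta$ with
$$\log|\Theta_\beta|\ge L\big((1-\beta)\log b-\log2\big)\tag{11}$$
whose pairwise inner products lie in $[0,1-\beta]$. Its points are at mutual distance $\Delta\ge\sqrt\beta$. An estimate with error below $\sqrt\beta/2$ therefore identifies a signal in $\Theta_\beta$.

### 7.2. Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We have $H\le CD$. By Lemma 5.2, once $m$ is large and $\sigma$ is small, $\Lambda_v(m,\sigma)$ is of order $m\min\{m,\log(1/\sigma)\}$, uniformly in $v$. The upper bound follows from Theorem 3.1.

Since $d\ge(kn)^2$, (11) gives $\log|\Theta_{1/4}|\ge cD$. Theorem 3.2 with $\eta=1/2$ then yields $m^*\ge c(\sqrt D+D/\log(1/\sigma))$. Here and below, failure at one sample size implies failure at all smaller ones.

It remains to show that $m^*>k/2$ for large $k$. Take a network whose range is the nonnegative orthant of $\mathbb R^k\subseteq\mathbb R^d$, and let $m\le k/2$. For $w\sim N(0,I_k)$, put $v^*=w/\|w\|_2$, $f(t)=4\|w\|_2t/\sqrt k$ and $\xi=0$. Then $y=4Xw/\sqrt k$.

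Given the data, the projection of $w$ on $\{u\in\mathbb R^k:Xu=0,\ u\perp\hat v\}$ is standard Gaussian in dimension at least $k/4$. If $\Delta(\hat v,v^*)\le\varepsilon$ and $\|w\|_2\le2\sqrt k$, this projection has norm at most $2\varepsilon\sqrt k$. That has probability at most $(C\varepsilon)^{k/4}$, with $C$ absolute.

Now condition on the event that $w\ge0$ and $\|w\|_2/\sqrt k\in[1/4,2]$. It has probability at least $2^{-k-1}$, and on it $(v^*,f)$ is admissible. The conditional success probability is at most $2^{k+1}(C\varepsilon)^{k/4}<2/3$ for small $\varepsilon$. ∎

*Proof of Theorem 4.2.* Under (8), we have $b\to\infty$ and
$$H=(1+o(1))D,\qquad L\log b=(1+o(1))D.\tag{12}$$
In part 1, $D\le\Lambda\le Cm^2$, so $m/k\to\infty$. Theorem 3.1 applies with $\eta/2$.

For part 2, (11) and (12) give $(1-\eta)D\le(1-\eta/2)\log|\Theta_{\eta/4}|$ eventually. We apply Theorem 3.2 with any fixed $\eta'\le\eta/2$, and then let $\eta'\to0$. If $m$ is below the constant of that theorem, we first increase it to this constant.

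The two explicit thresholds follow from (2) and Lemma 5.2(c). ∎

### 7.3. Proof of Theorem 4.3, part 1

We may take $m=\lceil(1+\eta)m_{\rm u}\rceil$. Then $H=O(m\log^2m)$ and $k\le m^{1/2+o(1)}$. Choose $\beta\in(0,1/2)$ with $(1+\eta)(1-\beta)^2(1-2\beta)>1$. In this subsection, set
$$R_*=\frac{\log m}{2a},\quad R=(1-\beta)R_*,\quad R'=\frac{R_*}{\sqrt\beta},\quad r=e^{-m^{\beta/4}},\quad\delta=e^{-m^{1-\beta/2}}.$$
With $\kappa=\kappa(R,r)$, we have $N_R=O(m^{1-\beta})$ and $\log(1/\kappa)=O(m^{1-3\beta/4})$.

**Step 1: many measurements are not too large.** By Lemma 9.2 and a union bound, with probability tending to one, every unit vector $v$ in each of the subspaces covering $T_G$ satisfies
$$\|Xv\|_2^2\le(2+o(1))D=(1+o(1))\frac{mR_*^2}{1+\eta}.\tag{13}$$
Let $v,v'\in T_G$, $t=Xv$ and $t'=Xv'$. By (13), at most $(1-2\beta)m$ indices have $|t_i|>R$, and at most $\beta m$ have $|t'_i|>R'$. So at least $\beta m$ indices have both $|t_i|\le R$ and $|t'_i|\le R'$.

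**Step 2: the measurements do not cluster.** We claim that the following holds with probability tending to one. For all $v\in T_G$, any $\beta m/2$ coordinates of $Xv$ include $N_R$ at mutual distances at least $r$.

If this fails for $v$, then at least $\beta m/4$ coordinates each lie within $r$ of one of fewer than $N_R$ other coordinates. By (13), the same holds with $3r$ for a point in a fixed $(r/m)$-net of the unit spheres of the subspaces. For one such point, the probability is at most
$$3^m(3N_Rr)^{\beta m/4}=\exp(-\Omega(m^{1+\beta/4})).$$
The net has $\exp(H+O(km^{\beta/4}))$ points, which proves the claim.

By Step 1 and Lemma 5.3, for all $v,v'\in T_G$ and $f\in\mathcal F$, at least $\beta m/2$ indices now satisfy
$$|t_i|\le R,\qquad|t'_i|\le R',\qquad|f'(t_i)|\ge\kappa.\tag{14}$$

**Step 3: a union bound over signals and links.** Cover $[-R'-1,R'+1]$ by $O(\log m)$ intervals of length $h$. On the disc of radius $h$ around the center of each, every $f\in\mathcal F$ is bounded by $e^{O(\log^2m)}$. On each interval, $O(\log(1/\delta))$ Taylor coefficients, each given to $O(\log(1/\delta))$ bits, determine $f$ and $f'$ within $\delta/4$. Thus $\mathcal F$ has a $\delta$-net in $C^1[-R'-1,R'+1]$ of size $\exp(O(\log m\,\log^2(1/\delta)))$.

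Take also a $\delta$-net of the unit sphere of each subspace. The number of quadruples of net points $(v_0,v'_0,f_0,\tilde f_0)$ is $\exp(o(m\log(1/\delta)))$.

Suppose that $(v,f)$ and $(v',\tilde f)$ give the same responses and $\Delta(v,v')>e^{-\sqrt D}$. Pass to the nearest quadruple. The links and their derivatives have Lipschitz constant $e^{O(\log^2m)}$ on the interval above. So $\Delta(v_0,v'_0)\ge e^{-\sqrt D}/2$, and by (13) and (14), at least $\beta m/2$ indices satisfy
$$|\langle x_i,v_0\rangle|\le R+1,\quad|f_0'(\langle x_i,v_0\rangle)|\ge\frac\kappa2,\quad|f_0(\langle x_i,v_0\rangle)-\tilde f_0(\langle x_i,v'_0\rangle)|\le\sqrt\delta.$$

Fix the quadruple and condition on $\langle x_i,v'_0\rangle$. The variable $\langle x_i,v_0\rangle$ then has density at most $e^{\sqrt D}$. By Lemma 5.3, it must fall in a set of measure at most $4N_{R+1}\sqrt\delta/\kappa$. This has probability at most $\delta^{1/3}$ for large $m$.

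The probability for one quadruple is therefore at most $2^m\delta^{\beta m/6}$. The sum over all quadruples tends to zero. ∎

### 7.4. Proof of Theorem 4.3, part 2

We may take $m=\lfloor(1-\eta)m_{\rm u}\rfloor$ and use the network $G_0$. We will find many signals whose measurements all fall where an admissible link can be extremely small.

**Step 1: signals adapted to $X$.** In each of the $L$ blocks, choose $Q=\lceil b^{\eta/8}\rceil$ disjoint groups of $\lfloor b/Q\rfloor$ coordinates. In each group, mark the coordinate whose column of $X$ has the largest sum. For $J\in[Q]^L$, let $v_J\in T_{G_0}$ use the marked coordinate of group $J_j$ in block $j$.

By Lemma 9.3 and (12), there is a fixed code $\Theta\subseteq[Q]^L$ with minimum distance at least $L/2$ and $\log|\Theta|\ge\eta D/20$. The signals $v_J$, $J\in\Theta$, are at mutual distance at least $\sqrt3/2$. So an estimate with error at most $2/5$ determines $J$.

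Fix $J$, and let $t=Xv_J$. Each marked column has sum $\sqrt m$ times a maximum of $\lfloor b/Q\rfloor$ standard Gaussians. This maximum has mean $(1+o(1))\sqrt{2\log(b/Q)}$ and variance at most one. The marks are independent of the centered columns. Hence $t=\mu\mathbf 1+Z$, where $Z$ is standard Gaussian on $\mathbf 1^\perp$ and
$$\mu=(1+o_P(1))\sqrt{2(1-\eta/8)D/m}.$$
We have $\|Z\|_\infty=O_P(\sqrt{\log m})$ and $\sqrt{(1-\eta/8)/(1-\eta)}\ge1+\eta/3$. So, with probability tending to one,
$$\min_it_i\ge(1+\eta/4)\frac{\log m}{2a}.\tag{15}$$

**Step 2: a random link.** The covariance function $\mathrm{sech}(mu)$ has spectral density $\frac1{2m}\mathrm{sech}(\frac{\pi\lambda}{2m})$. Restrict this density to $|\lambda|\le\omega:=m\log^2m$, and let $\psi$ be the corresponding real stationary Gaussian process. It extends to an entire function with $\mathbb E|\psi(z)|^2\le e^{2\omega|\mathrm{Im}\,z|}$.

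Apply Markov's inequality to $\int_{\Omega_{2h}}|\psi(z)|^2/(1+(\mathrm{Re}\,z)^2)$, and then Cauchy's estimates. With probability tending to one, $|\psi|+|\psi'|\le e^{3h\omega}e^{(\mathrm{Re}\,z)^2}$ on $\Omega_h$. Define
$$f_1(z)=\frac ea\exp(-e^{2az}),\qquad s=e^{-4h\omega},\qquad f=f_1+s\psi.$$
On $\Omega_h$ we have $\mathrm{Re}\,e^{2az}>0$. Thus $|f_1|\le e/a$ and $|f_1'(z)|\le2e^{1+2a\,\mathrm{Re}\,z}$. Also $|f_1'(0)|=2$. So $f\in\mathcal F$ with probability tending to one.

On the event (15), we have $0\le f_1(t_i)\le(e/a)\exp(-m^{1+\eta/4})\le s$ for all $i$.

**Step 3: the responses carry little information.** Let $K=[\mathrm{sech}(m(t_i-t_j))]_{i,j}$. By Lemma 5.4(a) with $a$ replaced by $m$, and by Cramer's rule,
$$(K^{-1})_{ii}=e^{2\rho_i},\qquad\rho_i=\sum_{j\ne i}\log\coth(m|t_i-t_j|).$$
The differences $t_i-t_j$ are jointly distributed as those of i.i.d. standard Gaussians. Therefore
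$$\mathbb Ee^{\rho_i/2}\le\Big(1+\frac1m\int_{\mathbb R}\big(\sqrt{\coth|u|}-1\big)\,du\Big)^m\le C.$$
With probability at least $1-C/m$, all $\rho_i\le4\log m$. Then $\mathrm{tr}\,K^{-1}\le m^9$, so $\lambda_{\min}(K)\ge m^{-9}$.

The covariance matrix of $(\psi(t_i))_i$ differs from $K$ by $e^{-\Omega(\log^2m)}$ in each entry. Its smallest eigenvalue is thus at least $m^{-9}/2$.

Now let $J$ be uniform on $\Theta$, with $J$, $X$ and $\psi$ independent. Condition on $(X,J)$ satisfying (15) and the last eigenvalue bound. Then $y/s$ is Gaussian, with mean in $[0,1]^m$, variances at most one and density at most $m^{5m}$. It lies in $[-m,m]^m$ with probability tending to one. Apply Lemma 5.5 to $y/s$, with $p_0$ uniform on this cube:
$$\Pr(\hat J=J)\le o(1)+(2m)^mm^{5m}e^{-\eta D/20}=o(1),$$
because $m\log m=o(D)$.

Hence there is a fixed $f\in\mathcal F$ for which the success probability over $(X,J)$ is $o(1)$. The probability over $X$ that all signals are recovered under this $f$ is no larger. ∎

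## 8. Proof of technical lemmas in Section 5

### 8.1. Proof of Lemma 5.1

For every unit vector $u$, we have $\int|\partial_up|=\mathbb E|\langle S_p(x),u\rangle|\le B$. This gives the total variation bound.

Write $x=x^\circ+su$ with $x^\circ\perp u$. On almost every line in direction $u$, the density is integrable, and so
$$\sup_sp(x^\circ+su)\le\bar p(x^\circ):=\tfrac12\int|\partial_up(x^\circ+su)|\,ds,\qquad\int_{u^\perp}\bar p\le\frac B2.$$
This proves the density bound in (a).

For (b), choose $u\perp v'$ such that $v=\langle v,v'\rangle v'+\Delta u$, where $\Delta=\Delta(v,v')$. Fixing $x_1^\circ,\dots,x_q^\circ$ fixes $X_qv'$. The admissible $(s_1,\dots,s_q)$ then have volume at most $\Delta^{-q}V$. Bound the joint density by $\prod_i\bar p(x_i^\circ)$ and integrate. ∎

### 8.2. Proof of Lemma 5.2

(a) The first claim holds because $g\ge0$ and any index can be discarded at price $\ell$. Changing one coordinate therefore changes $\Phi_\ell$ by at most $\ell$, and Lemma 9.1 applies.

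(b) Let $t=Xv$ and $R_1=e^{4B}$. With probability at least $1/2$, at least $m/2$ coordinates lie in $[-R_1,R_1]$. Any set $S$ then either omits $m/4$ of them, at cost $m\ell/4$, or contains $m/4$ of them, at cost at least $g(2R_1)m^2/64$. Since $m^2\ge m\ell/A$, the first inequality follows. The second is monotonicity in $\ell$.

For the third, we may assume $\ell=Am$. Let $\rho_i=\sum_{j\ne i}g(t_i-t_j)$. For every $S$ we have $\mathcal E(t)\le\mathcal E(t_S)+\sum_{i\notin S}\rho_i$. Hence
$$\Phi_{\log(1/\sigma)}(t)\le\mathcal E(t)\le\Phi_\ell(t)+\sum_i(\rho_i-Am)_+.$$
Now $\int g=\pi h$ and $\int g^2<\infty$. By Lemma 5.1(a), given $t_i$, the variable $\rho_i$ has mean at most $Am/2$ and variance at most $Cm$. The inequality $(z-u)_+\le z^2/(4u)$, with $u=Am/2$, gives $\mathbb E(\rho_i-Am)_+\le C_0$.

(c) The upper bound comes from $S=\emptyset$. For the lower bound, let $m'$ be the number of coordinates in $[-R,R]$, with $R$ as in (4). Then $\mathbb Em'\ge(1-\gamma)m$, and
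$$\Phi_\ell(t)\ge\min_{s\ge0}\big\{g(2R)s(s-1)/2+\ell(m'-s)\big\}\ge\ell m'-C\ell^2.\qquad∎$$

### 8.3. Proof of Lemma 5.3

Let $\varphi(z)=f'(z)e^{-z^2}/(Me^{h^2})$ and $c_1=1/(Me^{h^2+1})$. Then $|\varphi|\le1$ on $\Omega_h$, and $|\varphi(t_0)|\ge c_1$ for some $t_0\in[-1,1]$.

Let $s_1,\dots,s_N$ be the given points, with $N=N_R$. Each function $b_j(z)=\tanh(a(z-s_j))$ maps $\Omega_h$ conformally onto the unit disc. Since $\tanh u\le\exp(-e^{-2u})$, the choice of $N$ gives $\prod_j|b_j(t_0)|\le c_1/4$.

Suppose that $|f'(s_j)|<\kappa(R,r)$ for all $j$. Then $|\varphi(s_j)|\le c_1\tanh(ar)^N/(4N)$. So the interpolant
$$\varphi_1(z)=\sum_j\varphi(s_j)\prod_{i\ne j}\frac{b_i(z)}{b_i(s_j)}$$
is bounded by $c_1/4$ on $\Omega_h$. The difference $\varphi-\varphi_1$ is bounded by $2$ and vanishes at every $s_j$. Repeated use of the Schwarz lemma gives $|\varphi-\varphi_1|\le2\prod_j|b_j|$. Thus $|\varphi(t_0)|\le3c_1/4$, a contradiction.

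As $r$ was arbitrary, $f'$ has fewer than $N_R$ distinct zeros in $[-R,R]$. The last claim follows from Rolle's theorem. ∎

### 8.4. Proof of Lemma 5.4

(a) The first identity follows by summing a geometric series. With $u_i=e^{2at_i}$, we have $K(t)_{ij}=2\sqrt{u_iu_j}/(u_i+u_j)$. By Lemma 9.4,
$$\det K(t)=\prod_{i<j}\Big(\frac{u_i-u_j}{u_i+u_j}\Big)^2=\prod_{i<j}\tanh^2(a(t_i-t_j))=e^{-2\mathcal E(t)}.$$

(b) For $\tilde f\in\mathcal F$, the function $\tilde f(z)e^{-z^2}$ is bounded by $Me^{h^2}$ on $\Omega_h$. It therefore equals $\sum_j\alpha_j\tanh^j(az)$ with real coefficients, and $\|\alpha\|_2\le Me^{h^2}$ by Parseval's identity on the disc.

Multiply the $i$-th coordinate of $\mathcal V(t)$ by $e^{-t_i^2}\mathrm{sech}(at_i)\in[1/C,1]$. Every resulting vector has the form $F\alpha+\delta u$, where $F_{ij}=\phi_j(t_i)$ and $\|(\alpha,u)\|_2\le C\sqrt q$. Since $FF^T=K(t)$, these vectors lie in the image of the ball of radius $C\sqrt q$ in $\mathbb R^q$ under $(K(t)+\delta^2I_q)^{1/2}$. That ball has volume at most $C^q$, after enlarging $C$, and
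$$\det(K(t)+\delta^2I_q)=\sum_{S\subseteq[q]}\delta^{2(q-|S|)}e^{-2\mathcal E(t_S)}\le2^qe^{-2\Phi_\ell(t)}.\qquad∎$$

### 8.5. Proof of Lemma 5.5

The probability that $\hat J=J$ and $p_J(y\mid X)\le e^up_0(y)$ is at most
$$\frac1{|\Theta|}\,\mathbb E\sum_{j\in\Theta}\int1\{\hat J(X,y)=j\}\,e^up_0(y)\,dy\le\frac{e^u}{|\Theta|}.\qquad∎$$

## 9. Some probability and linear algebra tools

The following facts are standard.

**Lemma 9.1** (McDiarmid, 1989). Suppose a function of $m$ independent variables changes by at most $c$ when one variable is changed. Then it exceeds its mean by $u$ with probability at most $\exp(-2u^2/(mc^2))$.

**Lemma 9.2** (Davidson & Szarek, 2001). An $m\times k$ matrix of i.i.d. standard Gaussians has operator norm above $\sqrt m+\sqrt k+u$ with probability at most $e^{-u^2/2}$.

**Lemma 9.3** (Gilbert–Varshamov bound). For $\beta\in(0,1)$, there is a subset of $[b]^L$ with pairwise Hamming distances at least $\beta L$ and cardinality at least $b^{(1-\beta)L}2^{-L}$.

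**Lemma 9.4** (Cauchy's determinant). For positive $u_1,\dots,u_q$,
$$\det\Big[\frac1{u_i+u_j}\Big]_{i,j}=\frac{\prod_{i<j}(u_i-u_j)^2}{\prod_{i,j}(u_i+u_j)}.$$
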